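\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{The approximability of neighbor-aided network recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a damaged network is rebuilt, repaired nodes help to repair their neighbors. In the Neighbor Aided Network Installation Problem, a node with $k$ previously installed neighbors costs $f(k)$, and one seeks the cheapest installation sequence. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determine all decreasing cost functions that admit a constant-factor approximation. Apart from the trivial case $f(1)=0$, they are those with $f(0)+\dots+f(k-1)=O(kf(k))$, and for them a random sequence already suffices. For summable $f$, the hardness needs only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The harmonic cost $f(k)=1/(1+k)$, with which the model was first tested, lies just on the hard side. For this cost we give an $O(\log\Delta/\log\log\Delta)$-approximation on networks of maximum degree $\Delta$, and we prove a matching lower bound under the same two assumptions.
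\end{abstract}

\section{Introduction}
After a disaster, the order in which a power or transport network is repaired affects the total cost, because working nodes can supply the crews at nearby sites. Gutfraind, Bradonji\'c and Novikoff \cite{GBN} modeled this effect by the Neighbor Aided Network Installation Problem (NANIP). They observed that a greedy rule was nearly optimal on small random networks with cost $f(k)=1/(1+k)$, and suggested that recovery can be planned by a simple rule. We ask: for which cost functions can any efficient rule guarantee a nearly optimal recovery?

We show that there is a dichotomy (Theorem~\ref{thm:main}). For each non-trivial decreasing $f$, either a random sequence is within a constant factor of the optimum, or achieving any constant factor is intractable. For $f(k)=(1+k)^{-\alpha}$ we also find the best ratio attainable on networks of maximum degree $\Delta$ (Corollary~\ref{cor:power} and Theorem~\ref{thm:alg}):
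\begin{center}
\begin{tabular}{c|ccc}
 & $0<\alpha<1$ & $\alpha=1$ & $\alpha>1$\\ \hline
best ratio & $\Theta(1)$ & $\Theta(\log\Delta/\log\log\Delta)$ & $\Delta^{\alpha-1-o(1)}$
\end{tabular}
\end{center}
The full dichotomy and these lower bounds rest on the Small-Set Expansion Hypothesis \cite{RS10}. For summable $f$, every constant factor is ruled out by a reduction from an NP-hard problem.

Gutfraind, Kun, Lelkes and Reyzin \cite{GKLR} proved that NANIP with decreasing convex costs is NP-hard, showed that the greedy rule can be off by a linear factor, and left the approximability open. The closest result is that of Borsik and Madarasi \cite{BM}, who proved APX-hardness for every fixed non-negative convex $f$ that is not linear on the positive integers. They also gave constant-factor algorithms for classes of costs that include $k^p$. NANIP is related to target set selection, which is very hard to approximate \cite{Chen,CGRV}. Those reductions rely on sharp thresholds, beyond which a node is free. With a cost such as $1/(1+k)$ no node is free, and losing half of the aid at most doubles the cost, so different constructions are needed.

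\section{Formulation and Basic Results}
Let $G=(V,E)$ be a simple graph with degrees $d_v\le\Delta$. For a sequence (permutation) $\sigma$ of $V$, let $r(v)$ be the number of neighbors that precede $v$. Put
\[
C_G(\sigma)=\sum_{v\in V}f(r(v)),\qquad \OPT=\min_\sigma C_G(\sigma).
\]
The cost is additive over components, so we do not require $G$ to be connected. The function $f\ge0$ is fixed and decreasing (not necessarily strictly), with $f(0)=1$. Convexity is not assumed. If $f(1)=0$, then breadth-first search is optimal. We set
\[
f(x)=f(\lfloor x\rfloor),\qquad S(x)=\int_0^xf(t)\,dt .
\]
Thus $S$ is concave and $xf(x)\le S(x)\le x$. We write $e(X)$ for the number of edges inside a set $X$, and $\log$ for $\log_2$.

Our first lemma is the argument behind the Caro--Wei bound (see \cite{AS}). The \emph{smallest-last} sequence \cite{MB} repeatedly removes a node of minimum degree and puts it in the last free position.

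\begin{lem}\label{lem:random}
Let $F(d)=S(d+1)/(d+1)$. A uniformly random sequence has expected cost $\sum_vF(d_v)$, while $\OPT\ge\sum_vf(d_v)$. If $f$ is convex, the smallest-last sequence costs at most $\sum_vF(d_v)$.
\end{lem}
\begin{proof}
Always $r(v)\le d_v$, and in a random sequence $r(v)$ is uniform on $\{0,\dots,d_v\}$. If $f$ is convex, so is $F(d)=\int_0^1\E f(\mathrm{Bin}(d,t))\,dt$. Removing a node of minimum degree $d\ge1$ therefore increases the other terms of the sum by at most $d(F(d-1)-F(d))=F(d)-f(d)$ in total. Since $F(0)=f(0)$, the last claim follows by induction.
\end{proof}

We will repeatedly use three facts about a sum $Y$ of independent Bernoulli variables. If $x>0$ and $0<y\le\E Y$, then
\begin{equation}\label{eq:bern}
\Pr[Y\ge x]\le\Big(\frac{e\,\E Y}{x}\Big)^x,\qquad
\E f(Y)\le f(y/2)+e^{-y/8},\qquad
\E\frac1{1+Y}\le\min\Big(1,\frac1y\Big).
\end{equation}
The first two follow from Chernoff's bounds, and the third from $\E\int_0^1z^Ydz\le\int_0^1e^{-(1-z)y}dz$.

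Lower bounds on the cost will come from counting nodes that receive little aid. Let $N_\sigma(h)$ be the number of nodes with $r(v)\le h$.

\begin{lem}\label{lem:count}
Let $h_1\ge1$ be an integer and $c>0$. If $N_\sigma(4h)\ge ch$ for all integers $h\in[h_1,h_2]$, then $C_G(\sigma)\ge\frac c4\big(S(h_2)-S(4h_1)\big)$.
\end{lem}
\begin{proof}
Sort the values $r(v)$ as $r_1\le r_2\le\cdots$. Then $C_G(\sigma)=\int_0^{|V|}f(r_{\lceil x\rceil})\,dx$. For each integer $h\in[h_1,h_2]$, the interval $(c(h-1),ch]$ contributes at least $cf(4h)\ge\frac c4(S(4h+4)-S(4h))$.
\end{proof}

All our hardness results use randomized polynomial-time reductions. The \emph{Small-Set Expansion Hypothesis} \cite{RS10} states that for every $\eta>0$ there is $\delta>0$ for which the following problem is NP-hard. Given a regular graph, decide whether some set of $\delta|V|$ nodes has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$. Here the expansion of a set is the probability that a random step from a random node of the set leaves it. A problem is \emph{SSE-hard} if this problem reduces to it for some $\eta$ and all $\delta$.

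\section{A Dichotomy for Decreasing Cost Functions}

\begin{thm}\label{thm:main}
Let $f$ be decreasing with $f(1)>0$, and let
\[
\rho(f)=\sup_{k\ge1}\frac{f(0)+\dots+f(k-1)}{kf(k)}\in[1,\infty].
\]
\begin{enumerate}
\item[(a)] If $\rho(f)<\infty$, a random sequence is a $\rho(f)$-approximation in expectation. If $f$ is also convex, the smallest-last sequence is a $\rho(f)$-approximation.
\item[(b)] If $\rho(f)=\infty$, it is SSE-hard to approximate NANIP within any constant factor.
\item[(c)] If $\sum_kf(k)<\infty$, or more generally if $\liminf_k\log S(k)/\log\log k=0$, it is NP-hard to approximate NANIP within any constant factor.
\end{enumerate}
\end{thm}

Part (a) follows from Lemma~\ref{lem:random}, since $F(d)\le S(d)/d$. For the rest we give two reductions. In both, an ordinary recovery must pass through many scales of aid and pays an increment of $S$ at each scale. A solution of the hard instance lets it skip most of the scales. We then show that if neither reduction gives an unbounded gap, $S$ grows so regularly that $\rho(f)<\infty$.

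In both reductions the lower bound follows from inequalities for $N_\sigma$. These can be tested on the output of an algorithm, so $f$ need not be computable.

\subsection{A Reduction from Label Cover}
A Label Cover instance is a biregular bipartite graph with sides $U,U'$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ on the edges. An assignment of letters to the nodes satisfies $e=(u,u')$ if $\pi_e$ maps the letter of $u$ to that of $u'$. We use the following consequence of the PCP and parallel repetition theorems \cite{ALMSS,Raz}; see \cite{Feige} for regularity. There is an integer $C_0\ge1$ such that, for every integer $H\ge2$, it is NP-hard to distinguish satisfiable instances with $|\Sigma|\le H^{C_0}$ from those in which at most a fraction $H^{-42}$ of the edges can be satisfied.

\begin{prop}\label{prop:np}
There is an absolute integer constant $C\ge2$ such that, for every large integer $H$, these instances can be mapped to a graph $G$ and a number $c$ which satisfy, with probability at least $2/3$,
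\begin{align*}
\text{in the yes case:}\quad&\OPT\le Cc\,\big[S(H^C)/H^2+S(H^C)-S(H)\big],\\
\text{in the no case:}\quad&\OPT\ge(c/C)\big[f(C)/H+S(H)-S(C\log H)\big].
\end{align*}
\end{prop}
\begin{proof}
Put $c=H^2|U|$ and $k=H^6$. Sample $2Hc$ independent \emph{tests}, in the spirit of Feige's multi-prover system \cite{Feige}. A test consists of a uniform node of $U'$ and $k$ independent uniform edges $e_1,\dots,e_k$ at it, with other endpoints $u_1,\dots,u_k$. A \emph{label} is a pair $(u,a)\in U\times\Sigma$. The graph has the following parts.
\begin{itemize}
\item For each test $t$ and each $b\in\Sigma$, there are \emph{inputs} $y(t,b,i)$, $1\le i\le k$, completely joined to their own $H^3$ \emph{voters}. A single \emph{output} is adjacent to all voters of $t$.
\item Each label $(u,a)$ has a clique. For each pair $(t,i)$ with $u_i=u$, the clique has a separate group of $H^9$ nodes, which are adjacent to $y(t,\pi_{e_i}(a),i)$.
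\item Call the inputs, voters and clique nodes \emph{inner}. There are at most $cH^{C_1}$ of them, for an absolute integer $C_1$. Each gets $H^{C_1+2}$ new private neighbors, its \emph{feeders}.
\item Let $A$ consist of the outputs and feeders, so that $|A|\le cH^{C_2}$ with $C_2=2C_1+3$. Join each pair of nodes in $A$ independently with probability $1/c$.
\end{itemize}

\emph{Yes case.} Take $C\ge\max(C_2,19)$ and write $S^*=S(H^C)$. First install the cliques of a satisfying assignment. Their average size is $2H^{18}$, so by concavity they cost at most $|U|S^*=cS^*/H^2$. In each test, next install the inputs and voters of the correct letter $b$, and then the output. This costs at most
\[
2Hc\big(H^6f(H^9)+H^3f(H^6)+f(H^3)\big)\le6cS^*/H^2 .
\]
Now install the feeders in a fixed order. By \eqref{eq:bern} their expected cost is at most
\[
\sum_{i=2Hc}^{|A|-1}\big(f(i/2c)+e^{-i/8c}\big)\le2c\,(S^*-S(H))+9ce^{-H/4}.
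\]
The remaining inner nodes cost at most $cH^{C_1}f(H^{C_1+2})\le cS^*/H^2$. Markov's inequality gives the claim.

\emph{No case.} Let $\varepsilon=1/(16C_0)$ and $h_0=\max(1/\varepsilon,C_2+3)$. We consider the pair $(h,s)=(h_0,c/H)$, and the pairs $(h,s)=(h,\lfloor ch/3\rfloor)$ for integers $h_0\log H\le h\le H$. In all of them $H|U|\le s\le H^3|U|$. Say that a set of labels \emph{hits} a test if it contains $(u_i,a)$ and $(u_j,a')$ with $i\ne j$ and $\pi_{e_i}(a)=\pi_{e_j}(a')$. We claim that with probability at least $2/3$, for all these pairs,
\begin{enumerate}
\item[(i)] any $s$ nodes of $A$ span fewer than $hs$ edges;
\item[(ii)] any set of at most $2\varepsilon s$ labels hits fewer than $s/4$ tests.
\end{enumerate}
In (i) there are at most $H^{(C_2+2)s}$ sets. Each fails with probability at most $(es/2ch)^{hs}\le H^{-h_0s}$.

For (ii), fix a set of labels. At most a fraction $H^{-10}$ of $U$ has more than $H^{13}$ labels in the set, so a test involves such a node with probability at most $H^{-4}$. Discard the labels of these nodes. Two given positions $i\ne j$ now produce a hit with probability at most $H^{26}H^{-42}$. Otherwise we could satisfy too many edges, by giving each $u$ a random one of its labels, and each $u'$ the projection of an independent random label of a random neighbor. Thus a test is hit with probability at most $2H^{-4}$, and the expected number of hits is at most $4s/H^2$. By \eqref{eq:bern} the set fails with probability at most $H^{-s/4}$. There are at most $sH^{C_0-1}$ labels, and hence at most $(eH^{C_0-1}/2\varepsilon)^{2\varepsilon s}\le H^{s/8}$ sets. A union bound over the pairs proves the claim.

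Assume (i) and (ii). We show that every sequence has $N_\sigma(4h)\ge\varepsilon s$. Suppose not, and consider the prefix that ends with the $s$-th node of $A$. Call an inner node in the prefix \emph{special} if $r(v)\le4h$ or if at least $h$ of its feeders precede it. There are at most $\varepsilon s+s/h\le2\varepsilon s$ special nodes. Call a label \emph{open} if its clique meets the prefix. The first node of such a clique is special, because its earlier neighbors are feeders and at most one input. By (ii), the open labels hit fewer than $s/4$ tests.

Consider a test that has no special input or voter, but has a voter in the prefix. Its first voter has more than $4h$ earlier neighbors. Fewer than $h$ are feeders and at most one is the output, so at least two are inputs. These inputs are not special and no voter of the test precedes them, so each has an earlier neighbor in a clique. Hence the open labels hit the test.

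It follows that at most $s/4+2\varepsilon s$ outputs in the prefix have an earlier neighbor outside $A$. A feeder has only one neighbor outside $A$. By (i), at most $s/4$ of the first $s$ nodes of $A$ have $4h$ or more earlier neighbors in $A$. So at least $s/2-2\varepsilon s\ge\varepsilon s$ of these nodes have $r(v)\le4h$, a contradiction.

The first pair gives $\OPT\ge\varepsilon cf(4h_0)/H$. The others give, by Lemma~\ref{lem:count}, $\OPT\ge\frac{\varepsilon c}{16}\big(S(H)-S(4\lceil h_0\log H\rceil)\big)$. Average the two bounds and enlarge $C$.
\end{proof}

\subsection{A Reduction from Small-Set Expansion}
For the harmonic cost, Proposition~\ref{prop:np} gives no gap, because the scales between $H$ and $H^C$ are too expensive. We need a construction that skips almost all scales.

In a weighted graph let $w(X,Y)$ be the probability that a random directed edge goes from $X$ to $Y$, and let $\mu(X)=w(X,V)$. We use the following result of Raghavendra, Steurer and Tulsiani.

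\begin{thm}[\cite{RST}]\label{thm:rst}
There is a constant $b>0$ such that, for all integers $q\ge2$ and all $\gamma>0$, it is SSE-hard to distinguish the following cases for a weighted graph.

Yes: some $X$ has $\mu(X)=1/q$ and $w(X,X)\ge1/(2q)$.

No: every $X$ has $w(X,X)\le\mu(X)^{1+b}+\gamma$.
\end{thm}

This is Theorem 3.5 of \cite{RST}, with its parameter $\varepsilon$ fixed so that the expansion $\varepsilon+o(\varepsilon)$ in the yes case is at most $1/2$. There the no case is stated with the Gaussian noise stability $\Gamma_{1-\varepsilon/2}(\mu(X))$ in place of $\mu(X)^{1+b}$. Gaussian hypercontractivity gives $\Gamma_\varrho(\nu)\le\nu^{2/(1+\varrho)}$ \cite{OD}, and hence the form above.

We first strengthen the no case by taking a power of the graph. On $[N]$, inner products, norms and $\mu$ refer to the uniform probability measure. We write $Q(x,B)=\sum_{y\in B}Q(x,y)$.

\begin{lem}\label{lem:kernel}
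There are integer constants $a,\Lambda\ge1$ such that, for all integers $R,q\ge2$, it is SSE-hard to distinguish the following cases for a symmetric stochastic matrix $Q$ on $[N]$.

Yes: some $B$ with $1/(4q)\le\mu(B)\le2/q$ has $Q(x,B)\ge R^{-a}$ for all $x\in B$.

No: $\langle\phi,Q\chi\rangle\le\Lambda(\E\phi\,\E\chi+4^{-R})$ for all $\phi,\chi:[N]\to[0,1]$.
\end{lem}
\begin{proof}
Represent the nodes of the graph in Theorem~\ref{thm:rst} by disjoint subintervals of $[0,1]$ of lengths $\mu(v)$. Cut $[0,1]$ into $N=2q|V|$ equal cells. Choose a random directed edge, and independent uniform points in the intervals of its two ends. Let $P(x,y)/N$ be the probability that the points lie in cells $x$ and $y$. Then $P$ is symmetric and stochastic. We take $Q=P^{2t}$, with $t=O(\log R)$ specified below.

In the yes case, the cells meeting $X$ form a set $B$ with $\mu(B)\le2/q$ and $\langle1_B,P1_B\rangle\ge1/(2q)$. Repeatedly delete any $x\in B$ with $P(x,B)<1/16$. The inner product drops by at most $\frac18\cdot\frac2q$ in total. So at the end $\mu(B)\ge1/(4q)$, and $Q(x,B)\ge16^{-2t}\ge R^{-a}$ on $B$.

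In the no case let $\kappa=(1+b)/(2+b)>1/2$. For $\mu(X)\le\mu(Y)$, a weighted geometric mean gives
\[
w(X,Y)\le\min\{\mu(X),(2\mu(Y))^{1+b}\}+\gamma\le2(\mu(X)\mu(Y))^\kappa+\gamma .
\]
Fix $p\in(1/\kappa,2)$ and let $p'=p/(p-1)$. All functions below take values in $[0,1]$. Markov's inequality gives $\int_0^1\mu(\phi>s)^\kappa ds\le\frac{p\kappa}{p\kappa-1}\|\phi\|_p$. Integrating over level sets, we obtain
\[
\langle\chi,P\phi\rangle\le c_1\|\phi\|_p\|\chi\|_p+\gamma
\]
with an absolute $c_1\ge1$. (The bound passes from the graph to $P$ because averaging over intervals does not increase norms.)

Let $o(1)$ denote terms that vanish as $\gamma\to0$ with $R$ fixed, uniformly in the graph and the functions. The choice $\chi=(P\phi)^{p'-1}$ gives $\|P\phi\|_{p'}\le c_1\|\phi\|_p+\gamma^{1/p'}$. Since $(P\phi)^z\le P(\phi^z)$ for $z\ge1$, it follows that
\[
\|P\phi\|_{zp'}\le c_1^{1/z}\|\phi\|_{zp}+\gamma^{1/(zp')} .
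\]
Put $\omega=p'/p>1$ and $t=\lceil\log_\omega R\rceil$, and apply this with $z=1,\omega,\dots,\omega^{t-1}$. As $\sum_i\omega^{-i}$ converges, we get $\|P^t\phi\|_R\le c_2\|\phi\|_2+o(1)$, where $c_2$ does not depend on $R$. By H\"older's inequality,
\[
\|P^t\phi\|_2^2=\langle\phi,P^tP^t\phi\rangle\le(\E\phi)^{1-1/R}\big(c_2\|P^t\phi\|_2+o(1)\big).
\]
Thus $\|P^t\phi\|_2\le c_2(\E\phi)^{1-1/R}+o(1)$, and so $\langle\phi,Q\chi\rangle\le c_2^2(\E\phi\,\E\chi)^{1-1/R}+o(1)$. Finally use $x^{1-1/R}\le4(x+4^{-R})$ and choose $\gamma$ small.
\end{proof}

\begin{prop}\label{prop:sse}
There is an absolute constant $C$ with the following property. Let $d\ge1$ be rational, let $R,M\ge2$ and $m\ge1$ be integers, and put $y=d/(MR^{Cm})$. An SSE-hard problem can be mapped to graphs with $n$ nodes and maximum degree at most $12d$ which satisfy, with probability at least $2/3$,
\begin{align*}
\text{in the yes case:}\quad&\OPT\le\frac{Cn}{d}\big[S(d)/M^m+S(d)-S(y)+e^{-y/4}\big],\\
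\text{in the no case:}\quad&\OPT\ge\frac{n}{Cd}\big[S(d)-S\big(C(d2^{-R}+R)\big)\big].
\end{align*}
\end{prop}
\begin{proof}
Let $\theta=R^{-a}/(2\Lambda)$ and take $Q$ from Lemma~\ref{lem:kernel} with $q=2M/\theta$. Let $K_j$ be the stochastic matrix on $[N]^m$ that applies $Q$ independently to the first $j$ coordinates and resamples the others uniformly. Put
\[
K=\sum_{j=0}^m(2\Lambda)^{-j}K_j .
\]
Its row sums are at most $2$. Choose an integer $T$ such that $T/(12d)$ is a positive integer, and create $T$ nodes of each \emph{type} $x\in[N]^m$. Join distinct nodes of types $x,x'$ independently with probability $dK(x,x')/T$. Then delete all edges at nodes of degree above $12d$. By \eqref{eq:bern}, a given node loses an edge with probability at most $(1+2d)2^{-11d}\le e^{-d}/d$. The deletion thus adds at most $(n/d)e^{-y/4}$ to the expected optimum and never lowers it. We ignore it from now on.

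\emph{Yes case.} Let $\beta=\mu(B)$ and $A_j=B^j\times[N]^{m-j}$. Install the nodes with types in $A_m$, then those in $A_{m-1}\setminus A_m$, and so on down to $A_0\setminus A_1$. Order each group by independent uniform times in $[0,1]$.

For $x\in A_j$ we have $K(x,A_j)\ge\theta^j$ and, if $j<m$, $K(x,A_{j+1})\ge\theta^j\beta$. A node of group $j<m$ with time $t$ therefore has at least
\[
\frac d2\,\theta^j\max(\beta,t)\ge\frac{d\theta^j}4(\beta+t)
\]
earlier neighbors in expectation, where the factor $1/2$ allows for excluding the node itself. For $j=m$ the same holds without $\beta$. Given $t$, the number of earlier neighbors is a sum of independent Bernoulli variables. Integrating \eqref{eq:bern} over $t$ bounds the expected total cost by
\[
\frac{8n}d\sum_{j<m}\Big(\frac\beta\theta\Big)^j\Big[S(d)-S(d\theta^j\beta/8)+4e^{-d\theta^j\beta/32}\Big]
+\frac{8n}d\Big(\frac\beta\theta\Big)^m\big[S(d)+4\big].
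\]
Here $\beta/\theta\le1/M$ and $S(d)\ge1$. Also $d\theta^j\beta/8\ge y$ if $C$ is large. Markov's inequality gives the claim.

\emph{No case.} Applying Lemma~\ref{lem:kernel} to one coordinate at a time gives $\langle\phi,K_j\phi\rangle\le\Lambda^j((\E\phi)^2+j4^{-R})$ for $0\le\phi\le1$. Hence $\langle\phi,K\phi\rangle\le4\nu^2$ whenever $\nu=\E\phi\ge2^{-R}$.

Let $h$ be an integer with $\max(12d2^{-R},R+3)\le h\le d$. Put $\nu=h/(12d)$ and $s=\nu n$, an integer with $s\ge h$. For a set of $s$ nodes, let $\phi(x)$ be the fraction of the nodes of type $x$ that it contains. The expected number of edges in the set is at most $\frac{dn}2\langle\phi,K\phi\rangle\le hs/6$. By \eqref{eq:bern}, the probability that some such set spans $hs$ edges is at most
\[
(e/\nu)^s\,2^{-hs}\le2^{(R+2-h)s}\le2^{-s}.
\]
With probability at least $2/3$ this happens for no $h$. Then, in any sequence, at least $3s/4=nh/(16d)$ of the first $s$ nodes have $r(v)\le4h$. Apply Lemma~\ref{lem:count}.
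\end{proof}

\begin{cor}\label{cor:power}
Let $f(k)=(1+k)^{-\alpha}$. On graphs of maximum degree $\Delta$, for large $\Delta$, NANIP is SSE-hard to approximate within $\Omega(\log\Delta/\log\log\Delta)$ if $\alpha=1$, and within $\Delta^{\alpha-1-o(1)}$ if $\alpha>1$. A random sequence has ratio $O(1)$ if $\alpha<1$, $O(\log\Delta)$ if $\alpha=1$, and $O(\Delta^{\alpha-1})$ if $\alpha>1$.
\end{cor}
\begin{proof}
Take $d=\Delta/12$ and $R=\lceil\log d\rceil$. For $\alpha=1$ let $m=1$ and $M=R$. The two brackets in Proposition~\ref{prop:sse} are then $O(\log R)$ and $\Omega(R)$. For $\alpha>1$ fix a small $\varepsilon>0$ and let $M=\lceil d^\varepsilon\rceil$ and $m=\lceil\alpha/\varepsilon\rceil$. The brackets are $d^{(1-\varepsilon)(1-\alpha)+o(1)}$ and $\Omega(R^{1-\alpha})$. The upper bounds follow from Lemma~\ref{lem:random}.
\end{proof}

\subsection{Proof of the Dichotomy}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
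We treat positive $f$ in two steps, and finitely supported $f$ in a third.

\emph{Step 1.} Let $f>0$. If the gaps in Proposition~\ref{prop:np} are unbounded, every constant factor is NP-hard and we are done. Otherwise there is an integer $g\ge1$ such that, for all large $H$,
\[
f(C)/H+S(H)-S(C\log H)\le g\big[S(H^C)/H^2+S(H^C)-S(H)\big].
\]
In the first term on the right, split the integral $S(H^C)$ at $C\log H$ and at $H$. For large $H$ we have $gC\log H/H^2\le f(C)/H$ and $g/H^2\le1/2$. Therefore
\[
S(H)-S(C\log H)\le4g\,\big[S(H^C)-S(H)\big].
\]
Let $s_j=S(2^{C^j})$ and $J=16g$. Then $s_j-s_{j-J}\le4g(s_{j+1}-s_j)$ for all $j$ from some $j_0$ on. Summing over $j_0\le j\le i$, where $i\ge j_0+J$, yields
\[
s_{i+1}-s_{j_0}\ge4\,(s_{i-J}-s_{j_0}).
\]
The sequence $s_j$ is strictly increasing, so it tends to infinity, and $s_{j+J+1}\ge2s_j$ for large $j$. With $\ell=C^{J+2}$ we conclude that
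\begin{equation}\label{eq:growth}
S(x^\ell)\ge2S(x)\qquad\text{for all large }x.
\end{equation}
In particular, $S(x)$ eventually exceeds a positive power of $\log x$. This proves (c) for positive $f$.

\emph{Step 2.} Assume \eqref{eq:growth}, and suppose that the gaps in Proposition~\ref{prop:sse} are also bounded. We must show that $\rho(f)<\infty$. Let $C$ now be the constant of that proposition, and let the integer $g\ge1$ bound the ratio of its brackets. Taking $m=1$ and $M=8g$, we get
\begin{equation}\label{eq:nogap}
S(x)-S\big(C(x2^{-R}+R)\big)\le S(x)/8+g\big[S(x)-S\big(x/(8gR^C)\big)+1\big]
\end{equation}
for all integers $R\ge2$ and, by continuity, all real $x\ge1$.

Define $x'$ by $S(x')=S(x)/2$, and let $u(x)=\log(x/x')$. The function $u$ is continuous, and \eqref{eq:growth} gives $x'\ge x^{1/\ell}$ for large $x$. Suppose that $u$ is unbounded. Choose $d$ such that $u(d)=\max_{[1,d]}u$ is large, and let $R=\lceil u(d)+\log(2C)\rceil=O(\log d)$. For $x\in[d',d]$ we have $Cx2^{-R}\le x'/2$. We also have $CR\le x'/2$, because $x'\ge d^{1/\ell^2}$, and $g\le S(x)/8$. So the left side of \eqref{eq:nogap} is at least $S(x)/2$, and
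\[
S\big(x/(8gR^C)\big)\le\Big(1-\frac1{4g}\Big)S(x)\qquad(d'\le x\le d).
\]
Apply this $4g$ times, starting at $d$. We stay in $[d',d]$, because $(8gR^C)^{4g}\le2^{u(d)}$. Hence $S(d')\le S(d)/e$, a contradiction.

Thus $d/d'$ is bounded by a constant $K$. Given $k\ge1$, choose $d$ with $d'=k$. Then $S(k)=S(d)-S(k)\le Kkf(k)$, so $\rho(f)\le K$.

\emph{Step 3.} Suppose that $f(\theta-1)>0=f(\theta)$, where $\theta\ge2$. This case is essentially target set selection, and we use the circuit simulation of Chen \cite{Chen}. Let $m_\theta(G)$ be the least number of seeds that activate all of $G$, when a node becomes active once $\theta$ of its neighbors are. Then $m_\theta=\min_\sigma N_\sigma(\theta-1)$, so $f(\theta-1)m_\theta\le\OPT\le m_\theta$. Proposition~\ref{prop:np}, applied to the indicator function of $\{0,\dots,C\}$, shows that every constant gap for $m_{C+1}$ is NP-hard. It remains to change the threshold.

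Replace the edges of $G$ by monotone circuits of fan-in two, one for each node $v$ of degree above $C$. The circuit tests whether $C+1$ neighbors of $v$ are active, and its output is wired to $v$. AND gates get threshold $2$; OR gates and original nodes get threshold $1$. A wire from $x$ to $x'$ consists of two nodes of threshold $1$ adjacent to $x$, and one node of threshold $2$ adjacent to both of them and to $x'$. An unseeded wire transmits only forwards. A seed on a wire can be moved to its source. After that, a seed on a gate can be replaced by the node that owns the circuit. So the least number of seeds is $m_{C+1}(G)$.

Finally add $\theta$ new nodes, and join each old node of threshold $i$ to $\theta-i$ of them. The resulting graph has $m_\theta$ between $m_{C+1}(G)$ and $m_{C+1}(G)+\theta\le(\theta+1)m_{C+1}(G)$.
\end{proof}

\section{Computation with the Harmonic Cost}
In this section $f(k)=1/(1+k)$. We improve on the guarantee of the random sequence and match Corollary~\ref{cor:power}.

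\begin{thm}\label{thm:alg}
A randomized algorithm finds, in expected polynomial time, a sequence of expected cost $O(\log\Delta/\log\log\Delta)\cdot\OPT$.
\end{thm}

The algorithm repeatedly finds either a set that is cheap to install or a nearly isolated expander. It recovers an expander by starting from a dense subgraph. Up to a factor $O(\log\Delta/\log\log\Delta)$, every sequence must pay this start-up cost inside the same expander.

Assume that there are no isolated nodes, and put
\[
L=1+\ln\Delta,\qquad\delta=1/\lfloor L^{1/50}\rfloor,\qquad W=\sum_v1/d_v\le2\,\OPT .
\]
We may assume that $L$ is large, since otherwise a random sequence suffices. Fix an optimal sequence, and let $c^*(Y)$ be what it pays for the nodes of $Y$. Below, a request to install an already installed node is skipped. This can only lower the costs.

\begin{lem}\label{lem:sample}
Let $x:V\to[0,1]$ and $a_v=\sum_{u\sim v}x_u$. Select each $v$ independently with probability $x_v$, and install the selected nodes in random order. The expected payment for a node with $x_v>0$ is at most $Lx_v/a_v$. In particular, a set $Z$ that induces minimum degree $b$ can be installed at expected cost at most $L|Z|/b$.
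\end{lem}
\begin{proof}
Order the nodes by uniform times. By \eqref{eq:bern}, the expected payment is at most $x_v\int_0^1\min(1,1/(ta_v))\,dt\le Lx_v/a_v$.
\end{proof}
We call this operation \emph{sampling $x$}.

\subsection{Finding an Expander}
Suppose that every uninstalled node has degree at most $D$ in $G$, where $D\ge L$. A randomized step that installs a set $Y$ is \emph{cheap} if its expected cost is at most $\delta L\,\E|Y|/D$, and $Y\neq\emptyset$ with probability at least $1/2$.

For a set $X$ of uninstalled nodes let $P_X=I-\mathcal L_X/(2D)$, where $\mathcal L_X$ is the Laplacian of $G[X]$. This matrix is stochastic and positive semidefinite. Put $\lambda=\delta^{12}$. We call $X$ an \emph{expander} if $|X|\ge2$ and the second largest eigenvalue of $P_X$ is at most $1-\lambda$. Testing on the indicator of a node shows that an expander induces minimum degree at least $\lambda D$. If $|X|\ge2$ and $X$ is not an expander, Cheeger's inequality \cite{SJ,KVV} efficiently gives a non-empty $A\subset X$ with $|A|\le|X|/2$ and at most $3\sqrt\lambda\,D|A|$ edges to $X\setminus A$.

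The usual recursive cutting \cite{KVV} loses a factor $\log|V|$. We avoid this loss by showing that, unless a cheap step exists, only a short recursion is needed.

\begin{lem}\label{lem:decomp}
Suppose that the $n\ge1$ uninstalled nodes span at least $\delta nD$ edges. In polynomial time we can find either a cheap step, or an expander $X$ such that $e(X)\ge\delta|X|D/2$ and at most $\delta^3|X|D$ edges of $G$ leave $X$.
\end{lem}
\begin{proof}
Let $\zeta=\delta^5$ and $\tau=\delta^{18}$. Installing a node with at least $\tau D$ installed neighbors is cheap, so assume that there is no such node. Call a non-empty set \emph{dense} if it induces minimum degree at least $\zeta D$. By repeatedly deleting nodes of low degree from a set $Y$, we either find a dense subset or learn that $e(Y)\le\zeta D|Y|$.

Start with $U$ equal to the set of uninstalled nodes. While $U$ has a dense subset $Z$, proceed as follows.
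\begin{enumerate}
\item Grow $Z$ to a set $Y\subseteq U$ by adding, as long as possible, a node with at least $\tau D$ neighbors in the current set. If $|Y|\ge\delta^{-7}|Z|$, stop: installing $Y$ is cheap, as its expected cost is at most $L|Z|/(\zeta D)+|Y|/(\tau D)\le\delta L|Y|/D$.
\item Otherwise split $Y$ recursively by Cheeger cuts, until each piece is \emph{small}, meaning of size at most $|Z|/2$, or is an expander. A node is on the smaller side of at most $\log(4\delta^{-7})$ cuts. So at most $3\delta^6\log(4\delta^{-7})D|Y|\le\zeta D|Y|$ edges are cut.
\item If a small piece has a dense subset, replace $Z$ by that subset and return to step 1. This at least halves $|Z|$. Otherwise record $Y$ as the next \emph{block}, together with $Z$ and the pieces, and remove it from $U$.
\end{enumerate}

Suppose that the process ends without a cheap step. Let $b(v)$ count the neighbors of $v$ in blocks recorded before its own, or in all blocks if $v$ remains in $U$. By step 1, each block contributes less than $\tau D$ to $b(v)$.

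Assume first that $\sum_vb(v)\ge2\zeta nD$. Then at least $\zeta n$ nodes have $b(v)\ge\zeta D$. Select each block independently with probability $\delta^{12}$ and install it as in step 1. Then install every node with at least $\tau D$ neighbors in the selected blocks. If $b(v)\ge\zeta D$, the selected part of $b(v)$ has mean at least $8\tau D$, and variance at most $\tau D$ times its mean. By Chebyshev's inequality, $v$ is installed with probability at least $1/2$. The installed set $Y'$ thus has $\E|Y'|\ge\zeta n/2$. The expected cost is at most
\[
\frac{\delta^{12}Ln}{\zeta D}+\frac{\E|Y'|}{\tau D}\le\frac{\delta L\,\E|Y'|}{D},
\]
so this step is cheap.

Now assume that $\sum_vb(v)<2\zeta nD$. At most $\zeta nD$ edges are cut inside blocks, and at most $\zeta nD$ lie inside small pieces or inside the final $U$. So all but $4\zeta nD$ of the edges between uninstalled nodes lie inside the other pieces, which are expanders. Let $\partial X$ count the edges from such a piece $X$ to other uninstalled nodes. Then
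\[
\sum_X\big(e(X)-\delta|X|D/2-\delta^{-3}\partial X\big)\ge(\delta/2-4\zeta-8\zeta\delta^{-3})nD>0 .
\]
Some $X$ has a positive term. It satisfies $e(X)\ge\delta|X|D/2$ and $\partial X\le\delta^3|X|D/2$, and it has at most $\tau|X|D$ edges to installed nodes.
\end{proof}

\subsection{Installing an Expander}
\begin{lem}\label{lem:expander}
An expander $X$ as in Lemma~\ref{lem:decomp} can be installed, in expected polynomial time, at expected cost at most $O(L/\log L)\,c^*(X)+\delta L|X|/D$.
\end{lem}
\begin{proof}
In this proof $n=|X|$. Define
\[
\psi=\max\{e(Y)/|Y|^2:\ Y\subseteq X,\ |Y|\ge\delta n\}\ge\delta D/(2n).
\]
For $s\ge\delta n$ we have $\psi s^2\ge\delta^3nD/2$ and $\psi s\ge\delta^2D/2\ge1$. Also $\delta n\ge\delta^2D\ge2$.

\emph{A lower bound.} Let $s\in[\delta n,n]$ be a power of two. Over the first $s$ nodes of $X$ in the optimal sequence,
\[
\sum(1+r(v))\le s+\psi s^2+\delta^3nD\le4\psi s^2 .
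\]
By the Cauchy--Schwarz inequality, the last $s/2$ of these nodes cost at least $1/(16\psi)$. Different values of $s$ give disjoint sets of nodes. Hence
\begin{equation}\label{eq:lower}
c^*(X)\ge\lfloor\log(1/\delta)\rfloor/(16\psi)=\Omega(\log L)/\psi .
\end{equation}

\emph{A dense starting set.} We group nodes by their vectors in a semidefinite program, following an idea of Raghavendra and Steurer \cite{RS09}. Suppose that we know the size $s$ of a set attaining $\psi$. For unit vectors $z_0$ and $z_v$ ($v\in X$), put $y_{vw}=\langle z_0+z_v,z_0+z_w\rangle/4$, and consider the program
\[
\max\sum_{v\sim w}y_{vw}\qquad\text{subject to}\qquad y_{vw}\ge0\ \ (v,w\in X),\qquad\sum_{v,w}y_{vw}\le s^2 .
\]
The sums are over ordered pairs in $X$. The optimum is at least $2\psi s^2$, and we solve the program to within $\delta^4nD$.

Draw $k=\delta^{-8}$ random hyperplanes through the origin. They partition the nodes into at most $2^k$ cells. The fraction of hyperplanes separating two unit vectors is an unbiased estimate of their angle divided by $\pi$ \cite{GW}, with standard deviation at most $1/(2\sqrt k)$. Substitute the estimated angles into $y_{vw}$ and truncate to $[0,1]$. This gives numbers $\hat y_{vw}$ that depend only on the cells of $v$ and $w$, with $\E|\hat y_{vw}-y_{vw}|\le2\delta^4$. With probability at least $1/2$, the average error is at most $8\delta^4$ both over all pairs and over adjacent pairs. Repeat until this holds.

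Discard the cells with fewer than $\delta^42^{-k}n$ nodes. They contain at most $\delta^4n$ nodes in total. Over the remaining nodes,
\[
\sum_{v,w}\hat y_{vw}\le s^2+8\delta^4n^2\le2s^2,\qquad
\sum_{v\sim w}\hat y_{vw}\ge2\psi s^2-11\delta^4nD\ge\psi s^2 .
\]
So two remaining cells $A,B$, possibly equal, have at least $\psi|A||B|/2$ adjacent pairs in $A\times B$. Say $|A|\le|B|$. Take $A$ together with the $|A|$ nodes of $B$ that have most neighbors in $A$. This set $Z_0$ has at most $2|A|$ nodes and at least $\psi|A|^2/4$ edges. Repeatedly delete nodes of degree below $e(Z_0)/(2|Z_0|)$. The resulting set $Z$ keeps at least half of the edges and has minimum degree at least $\psi|A|/16$. Moreover,
\[
|Z|\ge\psi|A|^2/(4D)\ge\delta^94^{-k}n/8\ge e^{-2k}n .
\]
The algorithm tries all $s$ and all pairs of non-empty cells. Among the resulting sets with $|Z|\ge e^{-2k}n$, it picks one with the largest ratio of minimum degree to size. By Lemma~\ref{lem:sample} and \eqref{eq:lower}, installing this $Z$ has expected cost at most $32L/\psi=O(L/\log L)\,c^*(X)$.

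\emph{Spreading the aid.} Put $x=1$ on $Z$ and $x=0$ outside $X$, and solve the linear system
\[
x_v=\frac\delta{2D}\sum_{u\sim v}x_u\qquad(v\in X\setminus Z).
\]
The right side is a contraction that preserves values in $[0,1]$, so there is a unique solution and it has such values. Sample $x$. By Lemma~\ref{lem:sample}, the expected cost is at most $\delta Ln/(2D)$.

For $v\in X\setminus Z$ we have $(P_Xx)_v\le x_v+x_v/\delta$. Hence $x\ge\frac\delta2P_Xx$ on all of $X$, and so $x\ge(\delta/2)^\ell P_X^\ell1_Z$ for every $\ell$. Take $\ell=3k/\lambda$ and write $\mu=|Z|/n\ge e^{-2k}$. The mean square of $P_X^\ell1_Z-\mu$ is at most $e^{-6k}$. Thus $P_X^\ell1_Z\ge\mu/2$ on all but at most $4e^{-2k}n\le n/L$ nodes. At the nodes where this holds,
\[
\ln(1/x_v)\le\ell\ln(2/\delta)+2k+1\le\delta^{-21}.
\]

Finally, install the rest of $X$ in the order of fresh uniform times. Let $v\notin Z$ have $b\ge\lambda D$ neighbors in $X$, and condition on its time $t$. Each such neighbor $u$ precedes $v$ independently with probability at least $\max(x_u,t)$. These probabilities sum to at least $b\max(x_v,t)$. By \eqref{eq:bern}, the expected payment for $v$ in this phase is at most $\min(L,1+\ln(1/x_v))/b$. The total is at most $(\delta^{-21}+2)n/(\lambda D)\le\delta Ln/(2D)$.
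\end{proof}

\subsection{Networks with Arbitrary Degrees}
Let $\kappa$ be the largest power of two not exceeding $\delta^{-1/2}$. The algorithm repeats the following round until all nodes are installed. Degrees always refer to $G$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} One round for the harmonic cost
\begin{enumerate}
\item Let $V_j$ be the set of uninstalled nodes with degree in $[2^j,2^{j+1})$. Choose $j$ to maximize $|V_j|2^{-j/2}$. Put $n_0=|V_j|$, $d=2^j$ and $D=\kappa d$.
\item Let $T$ be the set of uninstalled nodes of degree at least $D$, and let $t_v$ be the number of neighbors of $v$ in $T$. Sample $x$, where $x_v=1$ on $T$ and on installed nodes, and $x_v=t_v/D$ elsewhere.
\item If $D<L$, install all remaining nodes in random order and stop.
\item While the hypothesis of Lemma~\ref{lem:decomp} holds, perform the cheap step it finds, or install the expander it finds by Lemma~\ref{lem:expander}.
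\item Install every remaining node of $V_j$ that has at least $d/2$ installed neighbors.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Consider one round, and call the uninstalled nodes of degree below $D$ \emph{low}. By the choice of $j$, we have $|V_{j+i}|\le2^{i/2}n_0$ for all integers $i$. Summing geometric series, the number of low nodes is $N\le3n_0\sqrt\kappa$, and $\sum_{u\in T}1/d_u\le4n_0/(d\sqrt\kappa)$.

In step 2, a low node with $x_v>0$ has $x_v/a_v\le1/D$. For $u\in T$, the Cauchy--Schwarz inequality gives
\[
\frac1{a_u}\le\frac1{d_u^2}\sum_{v\sim u}\frac1{x_v}\le\frac1{d_u}+\sum_{v\sim u,\ v\text{ low}}\frac1{Dt_v}.
\]
By Lemma~\ref{lem:sample}, step 2 has expected cost at most
\[
L\Big(\sum_{u\in T}\frac1{d_u}+\frac{2N}D\Big)\le\frac{10Ln_0}{d\sqrt\kappa}.
\]
After this step only low nodes remain, as Lemma~\ref{lem:decomp} requires.

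Step 3 installs nodes at most once in the whole run. These nodes have degree below $L$, so their expected cost is $O(\log L)W$. If step 4 installs the set $Y$, its expected cost is at most $O(L/\log L)\,\E c^*(Y)+\delta LN/D$. Step 5 costs at most $2n_0/d$. Apart from step 3 and the term in $c^*$, the round therefore has expected cost $O(\delta^{1/4}L)\,n_0/d$.

When step 4 ends, the uninstalled nodes span at most $\delta ND\le3\delta\kappa^{3/2}n_0d\le n_0d/8$ edges. So at most $n_0/2$ of them have $d/2$ or more uninstalled neighbors. Every other node of $V_j$ is installed by the end of step 5. Thus each round, including the last, installs at least $n_0/2$ nodes of degree below $2d$. It follows that the sum of $n_0/d$ over all rounds is at most $4W$. The sets $Y$ are disjoint, so the total expected cost is
\[
O(L/\log L)\,\OPT+O(\delta^{1/4}L+\log L)\,W=O(L/\log L)\,\OPT .
\]
Each iteration of step 4 installs a node with probability at least $1/2$, so the expected running time is polynomial.
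\end{proof}

\section{Conclusion}
Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a recovery with a non-trivial decreasing cost can be planned efficiently within a constant factor exactly when $\rho(f)$ is finite. For convex costs, one rule then works without knowledge of $f$: repeatedly postpone the node with the fewest remaining neighbors. The harmonic cost narrowly fails the condition, and its best approximation ratio is $\Theta(\log\Delta/\log\log\Delta)$.

Two problems remain. For costs close to the harmonic one, our lower bounds depend on the hypothesis, and we do not know how to derive them from NP-hardness alone. Also, the advantage of Algorithm 1 is only asymptotic, and a practical method with the same guarantee would be of interest.

\end{document}
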